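# Branching from the Leader: Stochastic Losses Save Only a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the branching experts problem, new experts are revealed over time, each resembling an existing one. Wu, Hong and Lu showed that when the resemblance holds at every past step, branching costs nothing under i.i.d. losses. We determine how far this extends to branching from the leader, where an expert is revealed upon taking the lead and inherits only a cumulative loss. Suppose the expected number of distinct leaders in $T$ steps is at most $\Lambda$, with $5\le\Lambda\le T$. We prove that the minimax regret under i.i.d. losses, over finite expert sets of unrestricted size, is

$$\Theta\left(\sqrt{T\log\Lambda}+\sqrt{\frac{T\Lambda}{\log(e+T/\Lambda)}}\right),$$

and that following the leader attains it. Since the adversarial rate is $\sqrt{T\Lambda}$, stochastic losses save at most a factor of order $\sqrt{\log T}$. We also obtain tight gap-dependent bounds. In lifelong learning with a common best representation, even this saving can disappear. Two stochastic tasks can force regret $\Omega(\sqrt{T\Lambda})$ when $\Lambda$ exceeds a constant multiple of $\log T$, and three can do so over the whole range.

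**Keywords:** Branching Experts; Follow the Leader; Lower Bounds; Lifelong Learning

## 1. Introduction

In prediction with expert advice, a learner repeatedly chooses among experts and is compared with the best one in hindsight. When the set of experts is enormous, one would like the regret to depend only on how many of them turn out to matter. Gofer et al. (2013) introduced branching experts to capture two meanings of this. The first is that the experts form few *clusters*. The second is that there are few *leaders*, meaning experts who have the smallest cumulative loss at some time. Against an adversary, the two cases have the same rate: $\sqrt{TN}$ for $N$ distinct loss sequences, and $\sqrt{T\Lambda}$ for $\Lambda$ leaders.

Wu et al. (2021) proved that under i.i.d. losses, the regret with $N$ branching experts drops to $\mathcal O(\sqrt{T\log N})$, as if the experts were known in advance. Their model requires each hidden expert to match a revealed one at every past step. This describes clusters, but it does not describe leaders. A new leader matches the previous one only in cumulative loss, which is all that the adversarial analysis uses.

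We ask whether the stochastic guarantee can be strengthened to cover leaders as well. The answer is yes when $\Lambda=\mathcal O(\log T\log\log T)$, and no beyond that point. For larger $\Lambda$, the stochastic problem is almost as hard as the adversarial one.

### 1.1. Related Works

#### 1.1.1. Branching experts

The adversarial bounds for clusters and leaders are due to Gofer et al. (2013). Cohen and Mannor (2017) considered approximate covers of the realized losses. Hazan et al. (2016) showed that following the leader exploits low-rank structure in i.i.d. losses.

The closest work is that of Wu et al. (2021). Besides the bound above, they obtain pseudo-regret $\mathcal O(\frac1\Delta\log N)$ for gap $\Delta$. They also show that a large number of stochastic tasks makes branching hard. With a constant number of tasks, restarting their algorithm still gives $\mathcal O(\sqrt{T\log N})$. We are not aware of an earlier determination of the stochastic minimax regret in terms of the number of leaders.

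#### 1.1.2. Leaders of random walks

Devroye et al. (2013) bounded the number of lead *changes* among independent random walks by shifting a binomial distribution. We use their shifting idea to bound the much smaller number of *distinct* leaders. Leader counts in other particle systems have been studied in statistical physics, for example by Krapivsky (2020).

#### 1.1.3. Entropy and noise sensitivity

Controlling selection bias through entropy goes back at least to Russo and Zou (2016) and Xu and Raginsky (2017). Applying Lindeberg's replacement method to a soft maximum appears in Chatterjee (2005). Our Lemma 3 combines two further known ideas. One is the use of hypercontractivity to show that maximizers are unstable under noise (Chatterjee, 2014). The other is the second moment method for occupation times, as in dynamical percolation (Schramm and Steif, 2010).

### 1.2. Roadmap

Section 3 gives the upper bounds and Section 4 the matching lower bounds. All proofs are in the appendices. The table compares the two kinds of branching, up to constant factors. The last three entries of the right column are our results.

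| Setting | $N$ exact clusters | $\Lambda$ leaders, $5\le\Lambda\le T$ |
|---|---|---|
| Adversarial | $\sqrt{TN}$ | $\sqrt{T\Lambda}$ |
| One stochastic task | $\sqrt{T\log N}$ | $\sqrt{T\log\Lambda}+\sqrt{T\Lambda/\log(e+T/\Lambda)}$ |
| One task, gap $\Delta\le\frac12$, large $T$ | $\frac1\Delta\log N$ | $\frac1\Delta\left(\log\Lambda+\Lambda/\log\frac1\Delta\right)$ |
| Two stochastic tasks | $\sqrt{T\log N}$ | $\sqrt{T\Lambda}$, if $\Lambda\ge C\log T$ |

### 1.3. Contribution

Conceptually, we locate the limit of the principle that stochastic branching is free. Beyond about $\log T\log\log T$ experts, it depends on the step-by-step cover assumption, which is unnecessary in the adversarial setting.

Technically, the main difficulty is to show that the logarithm in our lower bound is real. For this we prove that overfitting at a late time must already be visible at many earlier time scales, each of which would use up leaders. The key tool is a general inequality between the entropy of a selection rule and the number of distinct values it takes along a growing sample.

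## 2. Preliminaries

Logarithms are natural unless a base is shown, and all hidden constants are universal. Let $H$ be a finite ordered set of experts, of any size. At step $t\in[T]$, the learner chooses a distribution $p_t$ on $H$, suffers $\langle p_t,\ell_t\rangle$, and observes $\ell_t\in[0,1]^H$. Write $L_t=\sum_{s\le t}\ell_s$ and $L_t^*=\min_hL_t(h)$. The *regret* is $\sum_t\langle p_t,\ell_t\rangle-L_T^*$.

The *leader* $h_t$ is the first minimizer of $L_t$ in the order of $H$. Let

$$A_t=\{h_0,\dots,h_t\}\quad\text{and}\quad\Lambda_t=|A_t|.$$

The sets $A_t$ grow by branching. A new leader $h_t$ has parent $h_{t-1}$, and inherits its cumulative loss up to one unit:

$$0\le L_t(h_{t-1})-L_t(h_t)\le1.\tag{1}$$

**Assumption 2.1** *The number of leaders satisfies $\mathbb E[\Lambda_T]\le\Lambda$, where $\Lambda\ge5$.*

Among experts with identical loss sequences, only the first can lead. Thus $N$ exact clusters give $\Lambda_T\le N$, and having few leaders is a relaxation of having few clusters.

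In the *stochastic setting*, the loss vectors are i.i.d. with mean $\mu$, and their coordinates may be dependent. Let $\mu^*=\min_h\mu(h)$. The *gap* of $h$ is $\mu(h)-\mu^*$, and the *pseudo-regret* is $\mathbb E\sum_t\langle p_t,\ell_t\rangle-T\mu^*$.

In *stochastic lifelong learning*, the steps are divided into consecutive tasks with known boundaries, each with its own loss distribution. As in Wu et al. (2021), one representation $h^*$ must have strictly smallest mean in every task. We need only one predictor per task, so representations are simply experts. The pseudo-regret is measured against $h^*$.

In both settings, pseudo-regret is at most expected regret. Our lower bounds concern pseudo-regret, and they hold even though the learner may observe and play all of $H$.

## 3. Single-task learning

We begin with the known adversarial guarantee, whose analysis we will reuse.

**Algorithm 1.** At step $t$, let $j=\lfloor\log_2\Lambda_{t-1}\rfloor$ and $\eta=\sqrt{2^j/T}$. Play $p_t(h)\propto e^{-\eta L_{t-1}(h)}$ on $A_{t-1}$.

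The following rate is due to Gofer et al. (2013). We include a proof for this version in Appendix A.1.

**Proposition 1** *On every loss sequence, Algorithm 1 has regret $\mathcal O(\sqrt{T\Lambda_T})$.*

**Algorithm 2.** At step $t$, play the leader $h_{t-1}$.

Our main upper bound is the following, proved in Appendix A.3.

**Theorem 2** *In the stochastic setting under Assumption 2.1, the expected regret of Algorithm 2 is*

$$\mathcal O\left(\sqrt{T\log\Lambda}+\sqrt{\frac{T\Lambda}{\log(e+T/\Lambda)}}\right).$$

Running Hedge over Algorithms 1 and 2 adds $\mathcal O(\sqrt T)$ regret. Hence one algorithm achieves both guarantees, without knowing $\Lambda$ or the setting.

The proof starts from an early dyadic time scale with few new leaders, at which the leader cannot have overfitted much. We then transfer this conclusion to later times by an invariance principle. The usual error in such a principle depends on $\log|H|$, which is unbounded here. We replace it by the entropy of the leader, which the next lemma controls. We write $\operatorname{Ent}$ for Shannon entropy, and give the proof in Appendix A.2.

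**Lemma 3** *Let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$, and let $g:\{0,1\}^T\to H$ be any function. Put $g_a=g(\mathbf 1[U_1\le a],\dots,\mathbf 1[U_T\le a])$ and $V=|\{g_a:0<a<1\}|$. With $a(z)=1/(1+e^{-z})$, for every $Z\ge2$,*

$$\int_{-Z}^{Z}\operatorname{Ent}(g_{a(z)})\,dz\le16Z\,\mathbb E[V].$$

Next we turn to gaps. Unlike the first two algorithms, the third may play experts outside $A_t$.

**Algorithm 3.** At step $t$, let $m=\lfloor(t-1)/4\rfloor$, and divide the first $4m$ steps into four blocks of length $m$. Collect all leaders of each of the first three blocks, restarting cumulative losses in each block. Play the collected expert with the least loss on the fourth block. If $m=0$, play arbitrarily.

We prove the following in Appendix A.4.

**Theorem 4** *In the stochastic setting under Assumption 2.1, suppose every nonzero gap is at least $\Delta\in(0,\frac12]$. Then Algorithm 3 has pseudo-regret*

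$$\mathcal O\left(\frac1\Delta\left(\log\Lambda+\frac{\Lambda}{\log(1/\Delta)}\right)\right).$$

## 4. Lower Bounds

### 4.1. Single task

Among $2^d$ independent random walks, only $\mathcal O(d)$ take the lead, in expectation, each time the horizon doubles. An exponentially large set of competitors can therefore hide the best expert while producing few leaders. This gives the next theorem, proved in Appendix B.2.

**Theorem 5** *Let $\Lambda\ge5$, $T\ge1$ and $\Delta\in(0,\frac12]$. For every learner, there is a stochastic instance satisfying Assumption 2.1, with a unique best expert and all other gaps equal to $\Delta$, on which the pseudo-regret is*

$$\Omega\left(\min\left\{\Delta T,\ \frac1\Delta\left(\log\Lambda+\frac{\Lambda}{\log(1/\Delta)}\right)\right\}\right).$$

Thus Theorem 4 is tight whenever $T\ge\Lambda/\Delta^2$. Choosing the worst gap, also in Appendix B.2, shows that Theorem 2 is tight.

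**Corollary 6** *For $5\le\Lambda\le T$, the minimax expected regret and pseudo-regret in the stochastic setting under Assumption 2.1 are both*

$$\Theta\left(\sqrt{T\log\Lambda}+\sqrt{\frac{T\Lambda}{\log(e+T/\Lambda)}}\right).$$

This matches the non-branching rate $\sqrt{T\log\Lambda}$ exactly when $\Lambda/\log\Lambda=\mathcal O(\log(e+T/\Lambda))$, that is, when $\Lambda=\mathcal O(\log T\log\log T)$.

### 4.2. Lifelong learning

With several tasks, early leaders can be avoided. The first task handicaps some groups of experts. In the second task, these groups overcome their handicaps by luck, one after another. They hold the lead throughout, while a hard learning problem takes place among experts who almost never lead. The common best representation belongs to this hidden problem. We prove the following in Appendix B.3.

**Theorem 7** *There is a universal constant $C$ with the following property. Let $5\le\Lambda\le T$, and let either $K=3$, or $K=2$ and $\Lambda\ge C\log T$. For every learner, there is a stochastic lifelong instance with $K$ tasks and $T$ steps, satisfying Assumption 2.1, on which the pseudo-regret is $\Omega(\sqrt{T\Lambda})$.*

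Proposition 1 shows that this is tight. Instances with more tasks are obtained by subdividing these tasks. We leave open the exact rate for two tasks when $\Lambda=o(\log T)$.

## Appendix A. Proofs in Section 3

### A.1. Proof of Proposition 1

**Lemma 8** *Let $0\le s\le t\le T$ and $\eta>0$, and let $p_\tau\propto e^{-\eta L_{\tau-1}}$ on $A_{\tau-1}$. Then*

$$\sum_{\tau=s+1}^t\langle p_\tau,\ell_\tau\rangle\le L_t^*-L_s^*+\frac{\log\Lambda_s+2(\Lambda_t-\Lambda_s)}{\eta}+\eta(t-s).$$

**Proof** The claim is trivial for $\eta>1$. Otherwise let $W_\tau=\sum_{h\in A_\tau}e^{-\eta L_\tau(h)}$. By Hoeffding's lemma, updating the losses at step $\tau$ changes $\log W$ by at most $-\eta\langle p_\tau,\ell_\tau\rangle+\eta^2/8$. By (1), adding a new leader then multiplies $W$ by at most $1+e^\eta\le e^2$. Sum over the steps, and use $W_s\le\Lambda_se^{-\eta L_s^*}$ and $W_t\ge e^{-\eta L_t^*}$. ∎

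The steps at which Algorithm 1 uses a given $j$ form an interval $(s,t]$ with $\Lambda_s=2^j$ and $\Lambda_t\le2^{j+1}$. By Lemma 8, its loss there is at most $L_t^*-L_s^*+4\sqrt{2^jT}$. Summing over $j\le\log_2\Lambda_T$ proves the proposition. ∎

### A.2. Proof of Lemma 3

Here and in Appendix A.3, write

$$v_a=\sqrt{a(1-a)},\qquad \xi_i^a=\frac{a-\mathbf 1[U_i\le a]}{v_a}.$$

The products $\xi_S^a=\prod_{i\in S}\xi_i^a$, for $S\subseteq[T]$, form an orthonormal basis for functions of $(\mathbf 1[U_i\le a])_i$.

We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10) in the following form. Let $f=\sum_S\hat f(S)\xi_S^a$, $q>2$ and $\lambda=\min\{a,1-a\}$. If $0\le\rho\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, then

$$\Big(\sum_S\rho^{2|S|}\hat f(S)^2\Big)^{1/2}\le\|f\|_{q/(q-1)}.\tag{2}$$

We may assume that $g$ is not constant. For $h$ in its range, let $\alpha_z(h)=\Pr[g_{a(z)}=h]\in(0,1)$ and $\iota_z(h)=\log(1/\alpha_z(h))$.

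Fix distinct $z,z'\in[-Z,Z]$, and set

$$\rho=e^{-|z-z'|/2},\qquad \kappa=\frac{|z-z'|}{8Z}\le\frac14.$$

For $a<a'$, the indicators $\mathbf 1[U_i\le a]$ and $\mathbf 1[U_i\le a']$ have covariance $a(1-a')$. It follows that

$$\mathbb E\big[\xi_S^{a(z)}\xi_{S'}^{a(z')}\big]=\rho^{|S|}\mathbf 1[S=S'].$$

Choose $1/q=1/2-\kappa$. Then $\frac12\log(q-1)=\operatorname{artanh}(2\kappa)\le3\kappa$, and $\log(1/\lambda)\le Z+1$ at both $z$ and $z'$. Since $\kappa(Z+4)\le4Z\kappa=\log(1/\rho)$, inequality (2) applies at both points.

Expand the indicators of $g_{a(z)}=h$ and $g_{a(z')}=h$ in their respective bases. Cauchy–Schwarz and (2) bound the probability of both events by $\alpha_z(h)^{1/2+\kappa}\alpha_{z'}(h)^{1/2}$. Taking the geometric mean with the symmetric bound gives

$$\Pr[g_{a(z)}=g_{a(z')}=h]\le\big(\alpha_z(h)\alpha_{z'}(h)\big)^{(1+\kappa)/2}.\tag{3}$$

Now define the weighted occupation times

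$$\tau_h=\int_{-Z}^Z\mathbf 1[g_{a(z)}=h]\,\iota_z(h)\,dz.$$

The integral in the lemma is $I=\mathbb E\sum_h\tau_h$. By (3) and the inequality $xy\le(x^2+y^2)/2$,

$$\mathbb E\sum_h\tau_h^2\le\sum_h\int_{-Z}^Z\iota_z(h)^2\alpha_z(h)\int_{-Z}^Ze^{-\iota_z(h)|z-z'|/(8Z)}\,dz'\,dz\le16ZI.$$

At most $V$ of the $\tau_h$ are nonzero. Cauchy–Schwarz therefore gives $I^2\le\mathbb E[V]\cdot16ZI$. ∎

### A.3. Proof of Theorem 2

Let $R=T/\Lambda$. We may assume that $R$ exceeds a large constant, since otherwise the trivial bound $T$ suffices. Put $a_0=R^{-3/5}$.

**Step 1: an early scale with little overfitting.** Define

$$\psi(t)=t\mu^*-\mathbb E[L_t^*]\in[0,t],\qquad\Psi(s)=\max_{t\le s}\psi(t).$$

For $2^{i+1}\le T$, let $\lambda_i=\mathbb E[\Lambda_{2^{i+1}}-\Lambda_{2^i}]$, so that $\sum_i\lambda_i\le\Lambda$.

Take expectations in Lemma 8 with $s=2^i\le t\le2^{i+1}$. Using $\mathbb E\langle p_\tau,\ell_\tau\rangle\ge\mu^*$ and Jensen's inequality, and optimizing $\eta$, we get

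$$\Psi(2^{i+1})\le\Psi(2^i)+2\sqrt{2^i(\log\Lambda+2\lambda_i)}.$$

Summing and applying Cauchy–Schwarz yields

$$\frac{\Psi(2^j)^2}{2^j}=\mathcal O\Big(\log\Lambda+\sum_{i<j}2^{(i-j)/2}\lambda_i\Big).$$

The sums on the right add up, over all $j$, to at most $3\Lambda$. The interval $[TR^{-4/5},Ta_0/4]$ contains $\Omega(\log R)$ powers of two. One of them, which we call $s$, therefore satisfies

$$\frac{\Psi(s)}{\sqrt s}=\mathcal O\left(\sqrt{\log\Lambda+\Lambda/\log R}\right).\tag{4}$$

Fix $b=s/T$.

**Step 2: regret in continuous time.** Generate the losses by drawing i.i.d. vectors $x_1,\dots,x_T$ and presenting them in increasing order of independent uniform times $U_1,\dots,U_T$. In this step and the next, we condition on the vectors $x_i$. Then $L_T$ and $D=L_T-L_T^*\ge0$ are fixed.

Let $g_a$ be the first minimizer of $\sum_{i:U_i\le a}x_i$. It has the form required in Lemma 3, with $V\le\Lambda_T$. Set $G_a=\sum_i\xi_i^ax_i$ and $\theta_a=\sqrt{a/(1-a)}$. Since

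$$\sum_{i:U_i\le a}x_i=aL_T-v_aG_a,\tag{5}$$

the expert $g_a$ maximizes $G_a-\theta_aD$. Comparing with the fixed expert $h_T$, for which $D(h_T)=0$ and $\mathbb E G_a(h_T)=0$, gives

$$\theta_a\,\mathbb E D(g_a)\le\mathbb E G_a(g_a).\tag{6}$$

Given $U_i=a$, the expert played against $x_i$ has the law of $g_a$ conditioned on $U_i>a$. Hence the expected regret is $\int_0^1r(a)\,da$, where

$$r(a)=\frac1{1-a}\,\mathbb E\sum_{i:U_i>a}x_i(g_a)-L_T^*\le T.$$

By (5) and (6),

$$r(a)=\mathbb E D(g_a)+\theta_a\mathbb E G_a(g_a)\le\frac{\mathbb E G_a(g_a)}{v_a}.$$

For $a\in[a_0,1-a_0]$, we have $b\le a/4$, so $\theta_b\le\theta_a/2$. Using (6) again,

$$r(a)\le\frac2{v_a}\,\mathbb E\big[G_a(g_a)-\theta_bD(g_a)\big].\tag{7}$$

**Step 3: transfer from time $a$ to time $b$.** Fix $a\in[a_0,1-a_0]$ and $\beta>0$. Let $\alpha$ be the law of $g_a$, and define on $\mathbb R^T$ the function

$$F(\xi)=\frac1\beta\log\sum_h\alpha(h)\exp\Big(\beta\Big(\sum_i\xi_ix_i(h)-\theta_bD(h)\Big)\Big).$$

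Keeping only the term $h=g_a$ shows that

$$\mathbb E\big[G_a(g_a)-\theta_bD(g_a)\big]\le\mathbb EF(\xi^a)+\operatorname{Ent}(g_a)/\beta.$$

Since $\alpha$ is a probability distribution, we also have

$$\mathbb EF(\xi^b)\le\Phi,\qquad\text{where }\Phi=\mathbb E\max_h\big(G_b(h)-\theta_bD(h)\big).$$

The derivative $\partial_i^3F$ is $\beta^2$ times the third central moment of a $[0,1]$-valued variable, so $|\partial_i^3F|\le\beta^2$. The coordinates of $\xi^a$ are independent, with mean zero, variance one and absolute third moment at most $1/v_a$. The same holds for $\xi^b$ with $1/v_b$, and $v_b\le v_a$.

Replace the coordinates of $\xi^a$ one at a time by those of an independent copy of $\xi^b$. In the Taylor expansions, the terms of order at most two cancel in expectation. This gives

$$|\mathbb EF(\xi^a)-\mathbb EF(\xi^b)|\le\frac{\beta^2T}{3v_b}.$$

Substituting into (7),

$$r(a)\le\frac2{v_a}\left(\Phi+\frac{\operatorname{Ent}(g_a)}\beta+\frac{\beta^2T}{3v_b}\right).\tag{8}$$

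**Step 4: integration.** We have $\int_0^1da/v_a=\pi$. Under $a=a(z)$, we also have $da/v_a=v_a\,dz\le dz/2$. Apply Lemma 3 with $Z=\log((1-a_0)/a_0)\le\log R$, and use $r\le T$ outside $[a_0,1-a_0]$. After averaging over the vectors $x_i$, the expected regret is at most

$$2Ta_0+2\pi\,\mathbb E\Phi+\frac{16\Lambda\log R}\beta+\frac{2\pi\beta^2T}{3v_b}.\tag{9}$$

Here $1/v_b\le\sqrt{2/b}\le\sqrt2R^{2/5}$. With $\beta=R^{-7/15}$, the three terms not involving $\Phi$ total

$$\mathcal O(\Lambda R^{7/15}\log R)=\mathcal O\big(\Lambda\sqrt{R/\log R}\big)=\mathcal O\big(\sqrt{T\Lambda/\log R}\big).$$

It remains to bound $\mathbb E\Phi$. The count $m=|\{i:U_i\le b\}|$ has mean $s$ and is independent of the presented loss sequence. By (5) and $\mathbb EL_T^*\le T\mu^*$,

$$\mathbb E\Phi=\frac{\mathbb E[bL_T^*-L_m^*]}{v_b}\le\frac{\mathbb E\psi(m)}{v_b}.$$

The function $\psi$ is subadditive, because the minimum of a sum is at least the sum of the minima. Thus $\psi(m)\le(1+m/s)\Psi(s)$, and $\mathbb E\Phi\le2\sqrt{2T/s}\,\Psi(s)$. Combining this with (4) and (9) proves the theorem. ∎

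### A.4. Proof of Theorem 4

Let $w^2=\log\Lambda+\Lambda/\log(1/\Delta)$. Each block length $m$ is used for at most four steps, and $m=0$ costs at most $4$.

Fix $m\ge1$. Let $Y_1,Y_2,Y_3$ be the smallest gaps among the leaders of the three blocks, and let $Y$ be their minimum. Each $Y_i$ is at most the average gap played by Algorithm 2 on that block. By Theorem 2, $\mathbb EY_i=\mathcal O(\sqrt{\Lambda/m})$ for all $m$, and $\mathbb EY_i=\mathcal O(w/\sqrt m)$ for $m>\Lambda/\Delta$.

The $Y_i$ are independent, and each is zero or at least $\Delta$. In particular, $Y\le Y_1Y_2Y_3/\Delta^2$. The sum of $\mathbb EY$ over $m$ is therefore

$$\mathcal O\left(\frac\Lambda{\sqrt\Delta}+\sum_{m\ge1}\min\left\{\frac w{\sqrt m},\frac{w^3}{\Delta^2m^{3/2}}\right\}\right)=\mathcal O\left(\frac{w^2}\Delta\right).$$

Let $\Gamma$ be the gap of the selected expert, and let $\Gamma'=\Gamma\,\mathbf 1[\Gamma>2Y]$, so that $\Gamma\le2Y+\Gamma'$. The collected list has expected size at most $3\Lambda$ and is independent of the fourth block. Comparing each listed expert with the best listed one, Hoeffding's inequality gives, for $u>0$,

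$$\Pr[\Gamma'\ge u]\le q_m(u):=\min\{1,3\Lambda e^{-mu^2/8}\}.$$

Hence $\mathbb E\Gamma'\le\Delta q_m(\Delta)+\int_\Delta^1q_m(u)\,du$. Since $\sum_mq_m(u)=\mathcal O(u^{-2}\log\Lambda)$, these terms sum to $\mathcal O(\Delta^{-1}\log\Lambda)$. ∎

## Appendix B. Proofs in Section 4

### B.1. Independent random walks

A *fair walk* starts at zero and has independent uniform $\pm\frac12$ steps. Write $\log_+x=\max\{0,\log x\}$.

**Lemma 9** *Let $d\ge1$ be an integer.*

*(a) Among $2^d$ independent fair walks, the expected number that are the first maximizer at some step in $[s,n]$ is*

$$\mathcal O\left(d+d\log_+\frac n{\max\{s,d\}}\right).$$

*(b) For integers $1\le k\le t$, a fair walk is at least $\sqrt{kt}/6$ at step $t$ with probability at least $16^{-k}$.*

**Proof** For (a), fix $t\ge64d$. Put $y=\sqrt{td}\le t/8$ and $r=\sqrt{t/d}$. Let $B_h$ be the number of upward steps of walk $h$, and call $\max_{h'}B_{h'}-B_h$ its *deficit*. We claim that for every integer $u\ge1$,

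$$\mathbb E\,|\{h:\text{the deficit of }h\text{ is less than }u\}|\le2e^{16u/r}.\tag{10}$$

For $u>y$, the right side exceeds $2^d$. Suppose $u\le y$, and let $p$ be the mass function of $B_1$. For $0\le k\le t/2+y$,

$$\frac{p(k)}{p(k+u)}=\prod_{i=k}^{k+u-1}\frac{i+1}{t-i}\le\left(\frac{t/2+2y}{t/2-2y}\right)^u\le e^{16u/r}.$$

With $M=\max_{h\ne1}B_h$, independence and symmetry give

$$\Pr[B_1+u>M,\ B_1\le t/2+y]\le e^{16u/r}\Pr[B_1>M]\le e^{16u/r}2^{-d}.$$

Moreover, $\Pr[B_1>t/2+y]\le e^{-2d}$. Summing over the walks proves (10).

By Hoeffding's maximal inequality, a walk with deficit at least $kr$ catches the time-$t$ maximizer within the next $\lfloor r^2\rfloor$ steps with probability at most $e^{-k^2/2}$. Group the walks by deficits in $[kr,(k+1)r)$. The expected number that attain the maximum during $[t,t+\lfloor t/d\rfloor]$ is then at most

$$\sum_{k\ge0}2e^{16(k+2)}e^{-k^2/2}=\mathcal O(1).$$

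Each such window multiplies time by at least $1+1/(2d)$. The steps before $64d$ contribute at most $64d$ first maximizers. This proves (a).

For (b), a sum $S$ of $m$ independent uniform signs has $\mathbb ES^2=m$ and $\mathbb ES^4\le3m^2$. The Paley–Zygmund inequality and symmetry give $\Pr[S\ge\sqrt m/2]\ge3/32$. Divide the $t$ steps into $k$ blocks of length at least $t/(2k)$. With probability at least $16^{-k}$, this event occurs in every block, and the walk is then at least $\sqrt{kt/32}$. ∎

### B.2. Proofs of Theorem 5 and Corollary 6

Fix an integer $d\ge2$. Take $2^d+1$ experts with independent Bernoulli losses. One expert $h^*$, chosen uniformly, has mean $\frac12-\Delta$, and the others have mean $\frac12$.

**The regret.** Let $p$ be the probability that the learner's draw at step $t$ is $h^*$, averaged over the choice of $h^*$. If all means were $\frac12$, this probability would be $1/(2^d+1)$. The Kullback–Leibler divergence of the actual experiment from that one is at most $4\Delta^2(t-1)$. Data processing gives

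$$pd\log2-\log2\le4\Delta^2(t-1).$$

Thus $p\le3/4$ whenever $t-1\le d/(24\Delta^2)$. For some choice of $h^*$, the pseudo-regret is at least

$$\frac14\min\left\{\Delta T,\frac d{24\Delta}\right\}.\tag{11}$$

**The number of leaders.** Fix any $h^*$, and let $t_0=2d/\Delta^2$. A leader other than $h^*$ is also the leader among the $2^d$ remaining experts. By Lemma 9(a), the expected number of leaders up to time $t_0$ is $\mathcal O(d\log(1/\Delta))$.

For $h\ne h^*$, Hoeffding's lemma shows that

$$\exp\big(\Delta(L_t(h^*)-L_t(h))+\Delta^2t/2\big)$$

is a supermartingale. By Ville's inequality, $h$ leads at some time after $t_0$ with probability at most $e^{-d}$. Later times thus contribute at most one further leader, besides $h^*$, in expectation. For a universal $C_1$ and every $T$, we conclude that

$$\mathbb E\Lambda_T\le\min\{2^d+1,\ C_1d\log(1/\Delta)\}.$$

Now choose

$$d=\max\left\{\lfloor\log_2(\Lambda-1)\rfloor,\ \left\lfloor\frac{\Lambda}{C_1\log(1/\Delta)}\right\rfloor\right\}.$$

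Assumption 2.1 holds, and (11) gives Theorem 5. ∎

For Corollary 6, let $W^2=\log\Lambda+\Lambda/\log(e+T/\Lambda)\le2T$, and take $\Delta=W/(4\sqrt T)\le\frac12$. Then $\log(1/\Delta)=\mathcal O(\log(e+T/\Lambda))$, so Theorem 5 gives $\Omega(W\sqrt T)$. Theorem 2 gives the matching upper bound. ∎

### B.3. Proof of Theorem 7

Define the *score* of $h$ after $t$ steps as $t/2-L_t(h)$, so that the leader maximizes the score.

It suffices to construct instances in which $h^*$ is optimal in every task, allowing ties. To make it strictly optimal, replace each loss vector, independently with probability $\delta$, by the vector that is $0$ at $h^*$ and $1$ elsewhere. By coupling, this changes the pseudo-regret and $\mathbb E\Lambda_T$ by $\mathcal O(\delta T^2)$, which can be made arbitrarily small.

**Two tasks.** Let $n=\lfloor T/2\rfloor$ and $d=2^J\le n/2$. Set

$$\gamma=\sqrt{d/n},\qquad\varepsilon=\gamma/20,\qquad\nu=\lceil\log_2\log T\rceil.$$

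For $0\le j\le J$, let $t_j=n2^{j-J}$ and $d_j=4\cdot2^j+\nu$. Note that $\sqrt{2^jt_j}=\gamma t_j$. Define handicaps $B_0=0$ and $B_j=\gamma t_j/18$ for $j\ge1$. The experts consist of groups $P_j$ of size $2^{d_j}$ and a group $Q$ of size $2^n$. Choose $h^*$ uniformly in $Q$.

- The first task has $T-n$ steps with deterministic losses. Members of $P_j$ lose $\frac12+B_j/(T-n)$, and members of $Q$ lose $\frac12$.
- The second task has $n$ steps with independent coordinates. Members of each $P_j$ have fair Bernoulli losses. Expert $h^*$ always loses $\frac12-\varepsilon$. Every other member of $Q$ loses $\frac12$ or $\frac12-\varepsilon$ with equal probability.

Expert $h^*$ is optimal in both tasks. Below, $t$ counts steps of the second task.

*The regret.* Compare with the experiment in which $h^*$ behaves like the other members of $Q$. The likelihood ratio before step $t$ is at most $2^{t-1}$. The learner therefore draws $h^*$ with probability at most $2^{t-1}/2^n\le\frac12$, on average over $h^*$. Every other expert has gap at least $\varepsilon/2$. For some $h^*$, the pseudo-regret is at least $\varepsilon n/4=\Omega(\sqrt{Td})$.

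*Leaders from $Q$.* The first task, including time zero, has at most two leaders. At step $t$ of the second task, all scores in $Q$ lie in $[0,\varepsilon t]$.

Let $j$ be the least index with $t\le t_j$. Then $2^j\le t$, because $d\le n/2$. By Lemma 9(b), some member of $P_j$ has score at least $\sqrt{2^jt}/6-B_j$, except with probability

$$\big(1-16^{-2^j}\big)^{2^{d_j}}\le e^{-2^\nu}\le1/T.$$

If $j=0$, then $t\le\gamma^{-2}$, and this score is at least $\gamma t/6$. If $j\ge1$, then $t>t_j/2$, and it is at least $\gamma t_j/9-B_j\ge\gamma t/18$. In both cases it exceeds $\varepsilon t$. So $Q$ supplies at most one leader, in expectation, during the second task.

*Leaders from the groups $P_j$.* The group $P_0$ has $\mathcal O(\log T)$ members. For $j\ge1$, a member of $P_j$ can lead only when its walk in the second task is at least $B_j$. By Hoeffding's maximal inequality, this happens before time $s_j=B_j^2/d_j$ with probability at most $e^{-2d_j}$. These times contribute at most one leader from $P_j$ in expectation.

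For later times, we apply Lemma 9(a) within $P_j$. Since

$$n/s_j=324\cdot2^{J-j}(4+\nu2^{-j}),$$

the expected number of leaders from $P_1,\dots,P_J$ is

$$\mathcal O\Big(\sum_{j=1}^Jd_j\,(1+J-j+\nu2^{-j})\Big)=\mathcal O(d+\nu J^2+\nu^2)=\mathcal O(d+\log T).$$

The last equality uses $\nu J^2\le\nu^2+J^4$.

Altogether, $\mathbb E\Lambda_T=\mathcal O(d+\log T)$ for every choice of $h^*$. Let $d$ be the largest power of two not exceeding $c\Lambda$, for a small constant $c$. If $\Lambda\ge C\log T$ with $C$ large enough, then $1\le d\le n/2$ and $\mathbb E\Lambda_T\le\Lambda/2$. This proves the case $K=2$.

**Three tasks.** If $\Lambda$ is below a fixed constant, divide the instance of Corollary 6 into three tasks. Otherwise, let $n=\lfloor T/3\rfloor$ and $d=\lfloor c\Lambda\rfloor\in[2,n]$, for a small constant $c$. Put $B=\sqrt{nd}/12$. Take a group $P$ of size $2^{5d}$ and a group $Q$ of size $2^d+1$. All losses not specified below equal $\frac12$.

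- In the first task, of length $T-2n$, members of $P$ lose $\frac12+B/(T-2n)$.
- In the second task, of length $n$, members of $P$ have independent fair Bernoulli losses.
- In the third task, of length $n$, the group $Q$ follows the instance of Appendix B.2 with $\Delta=\frac12\sqrt{d/n}$, with all deviations from $\frac12$ divided by $12$.

The planted expert $h^*\in Q$ is optimal throughout. By (11), the pseudo-regret is $\Omega(\sqrt{nd})$ for some choice of $h^*$.

The first task again has at most two leaders. In the second, only the first member of $Q$ can lead. The argument used for $P_j$, now with starting time $B^2/(5d)=n/720$, gives $\mathcal O(d)$ expected leaders from $P$.

By Lemma 9(b), some member of $P$ finishes the second task with score at least $B$, except with probability $e^{-2^d}$. Scores in $P$ then remain fixed, so $P$ supplies at most one leader in the third task. Each member of $Q\setminus\{h^*\}$ reaches score $B$ with probability at most $e^{-2d}$. The expected number of leaders from $Q$ in the third task is therefore at most

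$$1+2^d\big(e^{-2^d}+e^{-2d}\big)=\mathcal O(1).$$

Hence $\mathbb E\Lambda_T=\mathcal O(d)$, which is at most $\Lambda/2$ for small $c$. This proves the case $K=3$. ∎
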